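\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newtcolorbox{mainbox}{colback=white!95!gray,colframe=black,boxrule=0.5pt,sharp corners,breakable}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\T}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\scp}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Covariance matching Kalman filters]{Convergence and collapse of the covariance matching Kalman filter with full control of the forgetting factor}
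\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kalman filter requires the covariance of the measurement noise, which is rarely known. A common remedy is \emph{covariance matching}: one replaces this covariance by a geometric average built from the filter's own squared residuals. The estimate then determines the gain that produces the next residual. The convergence of such schemes has been in doubt since the early 1970s.

We answer this question for the standard residual based recursion in linear Gaussian models with known, non-degenerate process noise. If one variance is unknown, the filter converges for every detectable system with a surjective observation matrix, whether the signal is stable or not. No floor, cap or projection is needed. The mean square error of the variance estimate and the excess error of the state estimate are bounded by an initialization term plus a memory error of order $1-\beta$. The constants are uniform in the forgetting factor $\beta$ near $1$, including $\beta=1$.

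If two variances are unknown, convergence can fail. For an explicit stable system with two sensors, the estimated covariance \emph{almost surely becomes singular} in the limit, from every initial value and for every $\beta<1$ close to $1$. We also give a convergence criterion for any number of sensors. The error bound rests on an exponential \emph{inverse moment estimate}, which adapts a technique introduced by Dereich and Jentzen for the RMSprop optimizer.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In applications of the Kalman filter the noise covariances often have to be learned while the filter runs. Covariance matching \cite{SH,Mehra72,MT} is a simple and widely used way to do this. In its residual based form \cite{MS,AZH} the filter
\begin{itemize}
\item processes an observation using the current estimate of the measurement noise covariance,
\item adds the squared residual to its own posterior covariance of the observed signal, and
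\item averages the result into the estimate with a forgetting factor $\beta$.
\end{itemize}
This loop can reinforce its own errors in two ways. A small estimate makes the filter follow the data, which produces small residuals. A large estimate makes the filter ignore the data, which produces large residuals.

Mehra \cite{Mehra72} questioned the convergence of covariance matching in 1972, and the review in \cite{Zhang} still records the absence of a convergence proof. In this work we decide the question for the residual based estimate of the measurement noise. The answer is positive for one unknown variance and, in general, negative for two.

\subsection{The covariance matching filter}\label{ssec:setting}

Let $A\in\R^{d\times d}$, let $H\in\R^{m\times d}$ have rank $m$, and assume that $(A,H)$ is detectable. This means that $A-L^\circ H$ is \emph{stable} (has spectral radius less than $1$) for some matrix $L^\circ$. Let $Q,P_0,R_*$ be positive definite and consider
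\[
x_{n+1}=Ax_n+w_{n+1},\qquad y_n=Hx_n+v_n,\qquad n\in\N_0,
\]
where $x_0\sim N(\hat x_0,P_0)$, $w_n\sim N(0,Q)$ and $v_n\sim N(0,R_*)$ are all independent. Only $R_*$ is unknown. It belongs to a known space $\cS$, which is one of the following:
\begin{enumerate}[label=(\roman*)]
\item the multiples $\R I$ of the identity (one unknown variance),
\item the diagonal matrices (one unknown variance for each sensor),
\item all symmetric $m\times m$ matrices.
\end{enumerate}
For a single sensor the three cases coincide. We write $\scp{\cdot}{\cdot}$ and $|\cdot|$ for the Frobenius scalar product and norm, and $\pi$ for the orthogonal projection onto $\cS$.

The hyperparameters are the \emph{forgetting factor} $\beta\in[1/2,1]$ and a real number $N_0$ with $3/2\le N_0\le(1-\beta)^{-1}$. They define
\[
N_{n+1}=\beta N_n+1,\qquad \gamma_n=1/N_n,\qquad t_n=\textstyle\sum_{j=0}^{n-1}\gamma_j .
\]
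The choice $N_0=(1-\beta)^{-1}$ gives the constant weight $1-\beta$. The choice $N_0=1+\beta$ gives the bias corrected weights $(1-\beta)/(1-\beta^{n+2})$, and $\beta=1$ gives a running mean.

Starting from a positive definite $R_0\in\cS$, the filter computes
\begin{equation}\label{eq:filter}
\begin{gathered}
\nu_n=y_n-H\hat x_n,\qquad S_n=HP_nH^\T+R_n,\qquad K_n=P_nH^\T S_n^{-1},\\
\hat x_n^+=\hat x_n+K_n\nu_n,\qquad P_n^+=P_n-K_nS_nK_n^\T,\\
\hat x_{n+1}=A\hat x_n^+,\qquad P_{n+1}=AP_n^+A^\T+Q,
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:matching}
R_{n+1}=(1-\gamma_n)R_n+\gamma_n\,\pi\bigl[(y_n-H\hat x_n^+)(y_n-H\hat x_n^+)^\T+HP_n^+H^\T\bigr].
\end{equation}

\subsection{Main result: Error analysis for one unknown variance}

\begin{mainbox}
\begin{theorem}[Convergence with full control of the forgetting factor]\label{thm:main}
Let $\cS=\R I$ and write $R_n=\theta_nI$ and $R_*=\theta_*I$. There exist $\beta_0\in[1/2,1)$ and $\lambda_0,\eta,C\in(0,\infty)$ such that for all $\beta\in[\beta_0,1]$, all admissible $N_0$ and all $n\in\N_0$ one has
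\begin{equation}\label{eq:main-inverse}
\E\bigl[\exp(\lambda_0/\theta_n)\bigr]\le C
\end{equation}
and
\begin{equation}\label{eq:main}
\E\bigl[|\theta_n-\theta_*|^2\bigr]+\E\Bigl[\bigl|\hat x_n^+-\E[x_n\mid y_0,\dots,y_n]\bigr|^2\Bigr]\le Ce^{-\eta t_n}+C(1-\beta).
\end{equation}
If $\beta=1$, then $\theta_n\to\theta_*$ almost surely.
\end{theorem}
\end{mainbox}

The second expectation in \eqref{eq:main} is the excess mean square error over the Kalman filter that knows $\theta_*$. The estimate holds from the first step on, and the process is not stopped. The matrix $A$ need not be stable, so random walks and kinematic tracking models are covered.

\subsection{Example: Collapse for two sensors}\label{ssec:example}

Theorem~\ref{thm:main} does not extend to two unknown variances, even for a stable and correctly specified model.

\begin{mainbox}
\begin{theorem}[Almost sure collapse]\label{thm:collapse}
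Let $d=4$, $m=2$, and, in $2\times2$ blocks,
\[
A=\begin{pmatrix}\frac43\Pi&I\\-\frac12I&0\end{pmatrix},\qquad H=\begin{pmatrix}I&0\end{pmatrix},\qquad Q=\begin{pmatrix}I&0\\0&I\end{pmatrix},\qquad\text{where }\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Let $\cS$ be the space of diagonal matrices or the space of symmetric matrices. For every sufficiently small $\theta_*>0$ there exists $\beta_0<1$ with the following property. If $R_*=\theta_*I$ and $\beta\in[\beta_0,1)$, then for all initial values one has almost surely
\[
\limsup_{n\to\infty}\,n\,\lambda_{\min}(R_n)<\infty .
\]
\end{theorem}
\end{mainbox}

All eigenvalues of this matrix $A$ have modulus $2^{-1/2}$. Since $HP_n^+H^\T\le R_n$, the filter ends up reporting that it knows a linear functional of the state almost exactly.

One operator explains both theorems. For $R\ge0$ let $P=P(R)$ be the steady state of the recursion for $P_n$ when $R_n$ is frozen at $R$ (see Lemma~\ref{le:riccati}). Set $S=HPH^\T+R$, $L=APH^\T S^{-1}$, $F=A-LH$, and
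\begin{equation}\label{eq:M}
T_R(D)=\sum_{j=0}^\infty S^{-1}HF^jD(F^j)^\T H^\T S^{-1},\qquad
\cM_R(X)=S^{-1}XS^{-1}+T_R(LXL^\T).
\end{equation}
We will see that the mean drift of $R_n^{-1}$ is $\pi\cM_{R_n}(R_n-R_*)$. For diagonal matrices the corresponding differential equation reads $\dot\theta_i=\theta_i^2\sum_jM_{ij}(\theta)(\theta_{*,j}-\theta_j)$ with $M_{ij}\ge0$. This is a competition system of Lotka--Volterra type, and Theorem~\ref{thm:collapse} is a case of competitive exclusion. Positivity of $\cM_R$ restores convergence.

\begin{mainbox}
\begin{theorem}[A criterion for several sensors]\label{thm:criterion}
Let $A$ be stable and let $\cS$ be any of the three spaces. Assume that there is $c>0$ such that
\begin{equation}\label{eq:coercive}
\scp{X}{\cM_R(X)}\ge c\,(1+|R|)^{-2}|X|^2\qquad\text{for all }X,R\in\cS\text{ with }R>0 .
\end{equation}
If $\beta=1$, then $R_n\to R_*$ almost surely. There is $C<\infty$ such that for every $\beta\in[1/2,1)$ one has almost surely
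\[
\limsup_{n\to\infty}\frac1n\sum_{j<n}\min\{1,|R_j-R_*|^2\}\le C(1-\beta).
\]
Condition \eqref{eq:coercive} holds for all $H$ and $Q$ if $A=aI$ with $|a|<1$.
\end{theorem}
\end{mainbox}

We do not treat the adaptation of $Q$, singular $Q$, or non-Gaussian noise, and we do not claim that \eqref{eq:coercive} is necessary.

\subsection{Short literature review and key novelty of this work}

Surveys of noise covariance estimation are given in \cite{Mehra72,Dunik,Zhang}. The following works are closest to ours.
\begin{itemize}
\item Early covariance matching filters are due to Sage and Husa \cite{SH} and to Myers and Tapley \cite{MT}. The bracket in \eqref{eq:matching} appears in \cite{MS}, and it is combined with a forgetting factor in \cite{AZH}. The same bracket drives the variational Bayes filter of \cite{SN}, which has additional inner iterations. These papers derive algorithms and test them numerically. The analysis of a related sampler in \cite{MSVH} enforces bounds on the estimated covariance.
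\item The diagnostic of Desroziers et al.\ \cite{Des} leads to a related fixed point iteration for exact expectations. Its convergence is studied in \cite{Menard}.
\item Correlation methods \cite{Mehra70,ORR} provide consistent estimates. They are different algorithms, based on lagged innovations of a filter with a fixed gain.
\item The general theory of stochastic approximation \cite{Ljung,BMP} describes recursions such as \eqref{eq:matching} as long as the iterates stay in, or keep returning to, a compact part of a domain of attraction. Here this is the main thing to be proved, and Theorem~\ref{thm:collapse} shows that it can be false.
\end{itemize}
To our knowledge, Theorem~\ref{thm:main} is the first global convergence theorem for the unmodified loop \eqref{eq:filter}--\eqref{eq:matching}, and Theorem~\ref{thm:collapse} is the first proof that this loop can collapse.

The {\bf key idea} comes from the analysis of RMSprop by Dereich and Jentzen \cite{DJ}. That method also divides by a geometric average of squares which it generates itself. In \cite{DJ} a bound for the conditional Laplace transform of the squared innovation is iterated along the filtration. This yields inverse moments that are uniform in $\beta$ and need no regularization. The inverse moments then control the remainders in a Lyapunov recursion.

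We follow this plan, with two changes. First, the squared residual in \eqref{eq:matching} is of order $\theta_n^2$ when $\theta_n$ is small, so the non-degeneracy condition of \cite{DJ} fails. We apply the Laplace transform to the increments of $1/\theta_n$ instead, and use that no filter has smaller innovations than the optimal one. Second, the estimates in \cite{DJ} hold up to an exit time. We remove the need for one by a pathwise least squares comparison. The remaining tools are classical: a Poisson equation corrector \cite{BMP} and the contraction property of the Riccati map (cf.\ \cite{Bougerol}).

\subsection{Overview and structure of this work}

\begin{itemize}
\item Section~\ref{sec:riccati} collects pathwise estimates for the weights and the Riccati recursion.
\item Section~\ref{sec:recursion} derives a one-step recursion for functions of $R_n^{-1}$.
\item Sections~\ref{sec:inverse} and~\ref{sec:upper} bound the inverse moments and the moments of $\theta_n$.
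\item Section~\ref{sec:combine} combines these results to prove Theorem~\ref{thm:main}.
\item Section~\ref{sec:several} proves Theorems~\ref{thm:criterion} and~\ref{thm:collapse}.
\end{itemize}

Throughout, $c$ and $C$ denote positive constants and $k$ denotes a positive integer. They may change from line to line. They may depend on the model, on $P_0$ and $R_0$, and on a moment order or test function, but never on $\beta$, $N_0$ or $n$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $|x|_M^2=x^\T Mx$. Symmetric matrices are compared in the Loewner order.

\subsection{Use of large language models}

The statements, the proofs and the text of this article were produced by a large language model.

\section{Technical estimates for the weights and the Riccati recursion}\label{sec:riccati}

The estimates of this section hold for every realization of the noise. They show that $R_n$ cannot decrease quickly and that $P_n$ follows the steady state $P(R_n)$.

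\begin{lemma}\label{le:weights}
For $0\le j\le n$ one has $1-\beta\le\gamma_{n+1}\le\gamma_n\le2/3$, $N_{n+1}\le N_n+1$, $\gamma_n-\gamma_{n+1}\le\gamma_n^2$ and $\gamma_j\le(1+n-j)\gamma_n$. Moreover,
\begin{gather}
\gamma_n\le1-\beta+\tfrac1{n+1},\qquad \gamma_n+\tfrac1{n+1}\le C(1-\beta+e^{-t_n}),\label{eq:weights}\\
R_{n+1}\ge(1-\gamma_n)R_n\ge\tfrac13R_n,\qquad R_j\le3(1+n-j)\beta^{-(n-j)}R_n .\label{eq:slow}
\end{gather}
\end{lemma}

\begin{proof}
We have $N_{n+1}-N_n=1-(1-\beta)N_n=\beta^n(1-(1-\beta)N_0)\in[0,\beta^n]$. This gives the first assertions and $\gamma_n\le1-\beta+\beta^n/N_n$. Now $N_n\ge(n+1)\beta^n$. Also $1-\gamma_i=\beta N_{i-1}/N_i$ for $i\ge1$, so that $\beta^n/N_n=\gamma_0\prod_{i=1}^n(1-\gamma_i)\le e^{1-t_n}$. If $n+1\ge N_0$, then $\frac1{n+1}\le2\gamma_n$, and otherwise $t_n\le1$. This proves \eqref{eq:weights}.

The bracket in \eqref{eq:matching} is positive semidefinite and $\pi$ preserves this property. Together with the formula for $1-\gamma_i$ this proves \eqref{eq:slow}.
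\end{proof}

For $P>0$ and $R\ge0$ let
\begin{equation}\label{eq:ric}
\Ric(P,R)=\min_L\bigl[(A-LH)P(A-LH)^\T+LRL^\T+Q\bigr].
\end{equation}
Completing the square shows that the minimum is attained at $L=APH^\T(HPH^\T+R)^{-1}$. The map $\Ric$ is monotone in both arguments. We have $P_{n+1}=\Ric(P_n,R_n)$ with minimizer $L_n=AK_n$, and we set $F_n=A-L_nH$. An upper star marks the quantities of the optimal filter, that is, of \eqref{eq:filter} with $R_n\equiv R_*$.

Put $\omega(R)=1$ if $A$ is stable and $\omega(R)=1+|R|$ otherwise, and let $\omega_n=\omega(R_n)$. The Thompson distance $\dist(P,P')$ is the least $\delta\ge0$ with $e^{-\delta}P'\le P\le e^\delta P'$. We call a map $f$ \emph{tame} if $|f(R)-f(R')|\le C(1+|R|+|R'|)^k|R-R'|$ for all $R,R'\ge0$.

\begin{lemma}\label{le:riccati}
There is $\rho\in(0,1)$, depending only on the model, such that the following holds whenever $A$ is stable or $\beta\ge\rho^{1/2}$.
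\begin{enumerate}[label=\textup{(\roman*)}]
\item For $R\ge0$ the equation $P=\Ric(P,R)$ has a unique solution $P(R)$. It satisfies $Q\le P(R)\le C\omega(R)I$ and $\|F^j\|^2\le C\omega(R)(1-c/\omega(R))^j$. The maps $R\mapsto P,S^{-1},L,F,T_R,\cM_R$ are tame.
\item One has $P_n\ge cI$, $S_n\ge cI$ and $\|P_n\|+\|P_{n+1}\|\le C\omega_n$.
\item The distance $\delta_n=\dist(P_n,P(R_n))$ satisfies $e^{\delta_n}\le C\omega_n$, $|P_n-P(R_n)|\le C\omega_n^2\delta_n$ and
\[
\delta_{n+1}\le(1-c\omega_n^{-2})\delta_n+C|P(R_{n+1})-P(R_n)|.
\]
\item One has $\|F^*_{n+j-1}\cdots F^*_n\|^2\le C\rho^j$ and $|P_n^*-P(R_*)|\le C\rho^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $L^\circ=0$ if $A$ is stable, and choose $\rho$ with $\|(A-L^\circ H)^j\|^2\le C\rho^j$. Inserting $L^\circ$ into \eqref{eq:ric} gives, for any sequence $(R_j)$,
\begin{equation}\label{eq:Pbound}
\|P_{n+1}\|\le C+C\|L^\circ\|^2\textstyle\sum_{j\le n}\rho^{n-j}|R_j| .
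\end{equation}

(i) The iterates of $\Ric(\cdot,R)$ started at $Q$ increase, and they are bounded by $C\omega(R)$ as in \eqref{eq:Pbound}. Their limit is a solution. Every solution satisfies $FPF^\T\le P-Q$. Hence $F$ is stable, and for the solution just constructed the bound on $\|F^j\|$ follows. Let $P,P'$ be solutions for $R,R'$. Inserting $L'$ into \eqref{eq:ric} and iterating gives
\[
P-P'\le\textstyle\sum_{j\ge0}(F')^jL'(R-R')((F')^jL')^\T .
\]
By symmetry we get uniqueness and the tameness of $P$. Since $S\ge HQH^\T>0$, the maps $S^{-1},L,F$ are tame. The operator $D\mapsto D-FDF^\T$ has an inverse of norm at most $C\omega(R)^2$. So the resolvent identity shows that $T_R$ and $\cM_R$ are tame.

(ii) The lower bounds hold because $P_n\ge Q$ for $n\ge1$. The upper bound follows from \eqref{eq:Pbound} and \eqref{eq:slow}.

(iii) The first two bounds follow from (i) and (ii). If $\dist(P,P')=\delta$, then
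\[
\Ric(P,R)\le\Ric(e^\delta P',e^\delta R)=e^\delta\Ric(P',R)-(e^\delta-1)Q .
\]
We apply this to $P_n$ and $P(R_n)$ in both orders. Both images are at most $C\omega_nQ$, so
\[
\dist(P_{n+1},P(R_n))\le\delta_n-c\omega_n^{-1}(1-e^{-\delta_n})\le(1-c\omega_n^{-2})\delta_n .
\]
Here we used $1-e^{-\delta}\ge\delta e^{-\delta}$. The triangle inequality and $P(R)\ge Q$ give the claim.

(iv) By \eqref{eq:Pbound} the sequence $P_n^*$ is bounded. Thus $F_n^*P_n^*(F_n^*)^\T\le P_{n+1}^*-Q\le(1-c)P_{n+1}^*$, which gives the first bound after increasing $\rho$. The argument for (iii) with $R_n\equiv R_*$ gives the second.
\end{proof}

From now on we assume that $A$ is stable or $\beta\ge\rho^{1/2}$.

\section{The abstract recursion}\label{sec:recursion}

In this section we split the increments of $J_n=R_n^{-1}$ into a drift, a martingale difference and a small remainder. The inverse is the right variable because none of the bounds deteriorates as $R_n$ becomes singular.

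Let $\cG_n=\sigma(x_0,w_1,\dots,w_n,v_0,\dots,v_{n-1})$ and
\[
e_n=x_n-\hat x_n,\qquad Y_n=1+|R_n|+|e_n|+|v_n|+|w_{n+1}|,\qquad h(R)=\pi\cM_R(R-R_*).
\]
Then $e_n,P_n,R_n$ are $\cG_n$-measurable, and
\begin{equation}\label{eq:error}
\nu_n=He_n+v_n,\qquad e_{n+1}=F_ne_n-L_nv_n+w_{n+1}.
\end{equation}
We have $y_n-H\hat x_n^+=R_nS_n^{-1}\nu_n$ and $HP_n^+H^\T=R_n-R_nS_n^{-1}R_n$. Moreover, $\pi(RXR)=R\pi(X)R$ for $R\in\cS$. So \eqref{eq:matching} becomes
\begin{equation}\label{eq:update}
R_{n+1}=R_n+\gamma_nR_n\pi(G_n)R_n,\qquad G_n=S_n^{-1}(\nu_n\nu_n^\T-S_n)S_n^{-1}.
\end{equation}

\begin{prop}\label{prop:recursion}
There are $\cS$-valued random variables $\Gamma_n,\xi_{n+1},r_n$, with $(\Gamma_n)$ and $(\xi_n)$ adapted to $(\cG_n)$ and $\E[\xi_{n+1}|\cG_n]=0$, such that $\tilde J_n=J_n+\gamma_n\Gamma_n$ satisfies
\begin{equation}\label{eq:Jrec}
\tilde J_{n+1}-\tilde J_n=\gamma_n\bigl(h(R_n)+\xi_{n+1}+r_n\bigr).
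\end{equation}
Here $|\Gamma_n|+|\xi_{n+1}|+|h(R_n)|\le CY_n^k$ and $|r_n|\le C(\gamma_n+\delta_n)Y_n^k$. Moreover,
\begin{equation}\label{eq:deltarec}
\delta_{n+1}\le(1-c\omega_n^{-2})\delta_n+C\gamma_nY_n^k .
\end{equation}
Let $\varphi$ be a $C^2$ function on the positive definite elements of $\cS$, and let $W_n$ be the maximum of $|\nabla\varphi|+|\nabla^2\varphi|$ on the segment $[J_n,J_{n+1}]$. Then $\tilde\varphi_n=\varphi(J_n)+\gamma_n\scp{\nabla\varphi(J_n)}{\Gamma_n}$ satisfies
\begin{equation}\label{eq:phirec}
\tilde\varphi_{n+1}-\tilde\varphi_n=\gamma_n\scp{\nabla\varphi(J_n)}{h(R_n)+\xi_{n+1}}+\gamma_nr_n^\varphi,\qquad|r_n^\varphi|\le C(\gamma_n+\delta_n)W_nY_n^k .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:update} we have $|R_{n+1}-R_n|\le C\gamma_nY_n^k$. With Lemma~\ref{le:riccati} this gives \eqref{eq:deltarec}. Two applications of the resolvent identity show that
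\[
J_{n+1}-J_n=-\gamma_n\pi(G_n)+\gamma_n^2\,\pi(G_n)R_nJ_{n+1}R_n\pi(G_n).
\]
By \eqref{eq:slow} we have $0\le R_nJ_{n+1}R_n\le3R_n$. So the last term has norm at most $C\gamma_n^2Y_n^k$.

Let $D_n=e_ne_n^\T-P_n$. From \eqref{eq:error} and \eqref{eq:ric} we obtain
\begin{align*}
\E[G_n|\cG_n]&=S_n^{-1}(HD_nH^\T+R_*-R_n)S_n^{-1},\\
\E[D_{n+1}|\cG_n]&=F_nD_nF_n^\T+L_n(R_*-R_n)L_n^\T .
\end{align*}
Define
\begin{equation}\label{eq:xi}
\Xi_n=G_n+T_{R_n}(D_{n+1}-D_n),\qquad\xi_{n+1}=-\pi\bigl(\Xi_n-\E[\Xi_n|\cG_n]\bigr),\qquad\Gamma_n=-\pi T_{R_n}(D_n).
\end{equation}
By \eqref{eq:M} we have $T_R(D-FDF^\T)=S^{-1}HDH^\T S^{-1}$. Hence $\E[\Xi_n|\cG_n]$ turns into $\cM_{R_n}(R_*-R_n)$ if $S_n,L_n,F_n$ are replaced by their steady state values at $R_n$. By Lemma~\ref{le:riccati} this replacement causes an error of at most $C\delta_nY_n^k$. Since $T_R$ is tame and $\gamma_n-\gamma_{n+1}\le\gamma_n^2$, we also have
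\[
|\gamma_{n+1}\Gamma_{n+1}+\gamma_n\pi T_{R_n}(D_{n+1})|\le C\gamma_n^2Y_n^k .
\]
This proves \eqref{eq:Jrec}. Finally,
\begin{align*}
\tilde\varphi_{n+1}-\tilde\varphi_n={}&\scp{\nabla\varphi(J_n)}{\tilde J_{n+1}-\tilde J_n}+\gamma_{n+1}\scp{\nabla\varphi(J_{n+1})-\nabla\varphi(J_n)}{\Gamma_{n+1}}\\
&+\bigl[\varphi(J_{n+1})-\varphi(J_n)-\scp{\nabla\varphi(J_n)}{J_{n+1}-J_n}\bigr].
\end{align*}
As $|J_{n+1}-J_n|\le C\gamma_nY_n^k$ and $|\Gamma_{n+1}|\le CY_n^k$, Taylor's formula yields \eqref{eq:phirec}.
\end{proof}

\section{Inverse moment estimates for the variance process}\label{sec:inverse}

We now prove \eqref{eq:main-inverse}. As in \cite{DJ}, the argument needs no information on the size of the error $e_n$. We use Anderson's inequality \cite{Anderson}: if $Z$ is a centered Gaussian vector and $B$ is a symmetric convex set, then $\mathbb P(a+Z\in B)\le\mathbb P(Z\in B)$ for every vector $a$.

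For $\cS=\R I$, equation \eqref{eq:update} reads
\begin{equation}\label{eq:scalar}
\theta_{n+1}=\theta_n+\gamma_n\theta_n^2g_n,\qquad g_n=m^{-1}\bigl(|S_n^{-1}\nu_n|^2-\tr S_n^{-1}\bigr).
\end{equation}

\begin{prop}[Inverse moment estimate]\label{prop:inverse}
Let $\cS=\R I$. There are $\lambda_0,C>0$ such that $\E[e^{\lambda_0/\theta_n}]\le C$ for all $\beta\ge\rho^{1/2}$ and all $n$.
\end{prop}

\begin{proof}
\emph{Step 1. A filter with small $\theta_n$ underestimates its innovations.}
Inserting $L_n^*$ into \eqref{eq:ric} gives
\[
P_{n+1}-P_{n+1}^*\le F_n^*(P_n-P_n^*)(F_n^*)^\T+\theta_nL_n^*(L_n^*)^\T .
\]
Since $P_0=P_0^*$, Lemma~\ref{le:riccati}(iv) and \eqref{eq:slow} yield $P_n-P_n^*\le C\sum_{j<n}\rho^{n-j}\theta_jI\le C\theta_nI$. Hence there is $\theta_-\in(0,1]$ such that
\begin{equation}\label{eq:gap}
S_n^*-S_n\ge\tfrac12\theta_*I\qquad\text{on }\{\theta_n\le\theta_-\}.
\end{equation}

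\emph{Step 2. The conditional Laplace transform.}
By \eqref{eq:scalar},
\[
\theta_{n+1}^{-1}-\theta_n^{-1}=\gamma_nf_n(g_n),\qquad f_n(g)=-\frac{g}{1+\gamma_n\theta_ng}.
\]
Note that $m^{-1}\tr S_n^{-1}\le\min\{C,1/\theta_n\}$. On the half-line $g\ge-m^{-1}\tr S_n^{-1}$ the denominator is therefore at least $1/3$. There $f_n$ is decreasing and satisfies
\begin{equation}\label{eq:fn}
f_n(g)\le C,\qquad|f_n(g)|\le3|g|,\qquad f_n(g)\le-g+3\theta_ng^2 .
\end{equation}

Let $\cY_n=\sigma(y_0,\dots,y_{n-1})$. The variables $\theta_n$, $S_n$ and $\nu_n-\nu_n^*$ are $\cY_n$-measurable. The optimal innovation $\nu_n^*\sim N(0,S_n^*)$ is independent of $\cY_n$. By Anderson's inequality, conditionally on $\cY_n$, the variable $g_n$ stochastically dominates
\[
g_n'=m^{-1}\bigl(|S_n^{-1}\nu_n^*|^2-\tr S_n^{-1}\bigr).
\]
We have $\E[(g_n')^2|\cY_n]\le C$. By \eqref{eq:gap} and Lemma~\ref{le:riccati}(ii) there is $c_0\in(0,1)$ such that
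\[
\E[g_n'|\cY_n]=m^{-1}\tr\bigl(S_n^{-1}(S_n^*-S_n)S_n^{-1}\bigr)\ge3c_0\qquad\text{on }\{\theta_n\le\theta_-\}.
\]
On this event \eqref{eq:fn} and Taylor's formula give, for $s\in[0,1]$,
\[
\E[e^{sf_n(g_n)}|\cY_n]\le\E[e^{sf_n(g_n')}|\cY_n]\le1-s(3c_0-C\theta_n-Cs).
\]
After decreasing $\theta_-$ we find $\lambda_0\in(0,1]$ such that the right-hand side is at most $1-c_0s$ for $s\le\lambda_0$.

\emph{Step 3. Iteration.}
Take $s=\lambda_0\gamma_n$. On $\{\theta_n>\theta_-\}$ we use $e^{sf_n(g_n)}\le1+Cs$. Together with Step 2 this gives
\[
\E[e^{\lambda_0/\theta_{n+1}}]\le(1-c_0s)\,\E[e^{\lambda_0/\theta_n}]+Cse^{\lambda_0/\theta_-}.
\]
By induction, $\E[e^{\lambda_0/\theta_n}]\le\max\{e^{\lambda_0/\theta_0},Cc_0^{-1}e^{\lambda_0/\theta_-}\}$.
\end{proof}

\section{Moment estimates for the variance process and the filter error}\label{sec:upper}

This section rules out that the filter loses track of the signal and attributes its error to the sensor. For large $\theta_n$ the filter may react more slowly than the variance estimate, so we cannot freeze $\theta_n$. We use the least squares property of the Kalman filter instead, which holds for every sequence $(R_n)$. Set
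\[
V_n=|e_n|^2_{P_n^{-1}},\qquad\iota_n=|\nu_n|^2_{S_n^{-1}},\qquad\zeta_n=|v_n|^2+|w_{n+1}|^2 .
\]

\begin{lemma}\label{le:energy}
For each of the three spaces $\cS$ one has
\begin{equation}\label{eq:contract}
(V_{n+1}+\iota_n/2)^{1/2}\le(1-c/\omega_n)V_n^{1/2}+C\omega_n\zeta_n^{1/2}.
\end{equation}
If $\cS=\R I$, then for $s\in\N_0$ and $\ell\in\N$ one has
\begin{equation}\label{eq:block}
V_{s+\ell}+\sum_{n=s}^{s+\ell-1}\iota_n\le V_s+\chi+\frac{C_\ell}{\min_{s\le n<s+\ell}\theta_n}\sum_{n=s}^{s+\ell-1}\zeta_n .
\end{equation}
Here $\chi$ is a fixed function of $w_{s+1},\dots,w_{s+\ell}$ that has a chi-squared law with $d$ degrees of freedom. Moreover, in this case
\begin{equation}\label{eq:onestep}
V_{n+1}+\iota_n/2\le V_n+C\zeta_n .
\end{equation}
\end{lemma}

The point of \eqref{eq:block} is that the mean of $\chi$ does not grow with $\ell$.

\begin{proof}
For all $x',w'\in\R^d$, completing the square and the Cauchy--Schwarz inequality give
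\begin{align}
|x'-\hat x_n^+|^2_{(P_n^+)^{-1}}+\iota_n&=|x'-\hat x_n|^2_{P_n^{-1}}+|y_n-Hx'|^2_{R_n^{-1}},\label{eq:ls1}\\
|Ax'+w'-\hat x_{n+1}|^2_{P_{n+1}^{-1}}&\le|x'-\hat x_n^+|^2_{(P_n^+)^{-1}}+|w'|^2_{Q^{-1}}.\label{eq:ls2}
\end{align}
For fixed $P_n$ and $R_n$, the left-hand side of \eqref{eq:contract} is a seminorm of $(e_n,v_n,w_{n+1})$. At $(e_n,0,0)$ it is at most $(1-c/\omega_n)V_n^{1/2}$. This follows from \eqref{eq:ls1} with $x'=x_n$ and from $AP_n^+A^\T=P_{n+1}-Q\le(1-c/\omega_n)P_{n+1}$. At $(0,v_n,w_{n+1})$ it is at most $C\omega_n\zeta_n^{1/2}$. This proves \eqref{eq:contract}.

For \eqref{eq:block}, let $w'_{s+1},\dots,w'_{s+\ell}$ minimize $\sum_j|w_j'|^2_{Q^{-1}}$ subject to $\sum_jA^{s+\ell-j}(w_j'-w_j)=0$, and let $\chi$ be the minimum. The vector $(Q^{-1/2}w_j')_j$ is the orthogonal projection of the standard Gaussian vector $(Q^{-1/2}w_j)_j$ onto a subspace of dimension $d$. So $\chi$ has the stated law.

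Define $x'_s=x_s$ and $x'_{n+1}=Ax'_n+w'_{n+1}$. Then $x'_{s+\ell}=x_{s+\ell}$, and each $y_n-Hx_n'$ is a fixed linear function of the noise variables in the block. Summing \eqref{eq:ls1} and \eqref{eq:ls2} along $(x'_n)$ proves \eqref{eq:block}.

If $\theta_n\ge1$, then \eqref{eq:onestep} follows from \eqref{eq:block} with $\ell=1$. If $\theta_n<1$, it follows from
\begin{equation}\label{eq:contract2}
V_{n+1}+\iota_n/2\le(1-c/\omega_n)V_n+C\omega_n^3\zeta_n,
\end{equation}
which is a consequence of \eqref{eq:contract} and the convexity of the square.
\end{proof}

\begin{prop}\label{prop:moments}
Let $\cS=\R I$ and $p\ge1$. There are $\beta_0<1$ and $C<\infty$ such that for all $\beta\in[\beta_0,1]$ and all $n$ one has
\begin{equation}\label{eq:moments}
\|Y_n\|_p\le C,\qquad\|\delta_n\|_p\le C\bigl(\gamma_n+(n+1)^{-3}\bigr).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1. A drift inequality on blocks.}
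We have $\theta_n|S_n^{-1}\nu_n|^2\le\iota_n$ and $S_n\le C(1+\theta_n)I$. So by \eqref{eq:scalar} there is $c_1>0$ with
\[
\ln(1+\theta_{n+1})-\ln(1+\theta_n)\le\gamma_n\bigl(\iota_n-c_1\ind_{\{\theta_n\ge1\}}\bigr).
\]
Let $\Psi_n=\ln(1+\theta_n)+2\gamma_nV_n$. By \eqref{eq:onestep},
\begin{equation}\label{eq:Psi}
\Psi_{n+1}\le\Psi_n+C\gamma_n\zeta_n .
\end{equation}
Fix $\ell$ with $c_1\ell/2\ge2d+2$. Consider a block $s\le n<s+\ell$ with $\gamma_s\ell\le1/2$, and write $\zeta$ for the sum of the $\zeta_n$ over the block. In the block we have $\gamma_n\ge\gamma_s/2$ and $\theta_n\ge\theta_s/2$.

If $\theta_s\ge\theta_+\ge2$, then \eqref{eq:block} gives
\[
\Psi_{s+\ell}-\Psi_s\le\gamma_sB_1,\qquad B_1=2\chi+4C_\ell\zeta/\theta_+-c_1\ell/2 .
\]
Fix $\theta_+$ so large that $\E[B_1]\le-1$. If $\theta_s<\theta_+$ and $V_s\ge V_+$, we use \eqref{eq:contract2} for the first step and \eqref{eq:onestep} for the others. This gives
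\[
\Psi_{s+\ell}-\Psi_s\le\gamma_sB_2,\qquad B_2=C\zeta-cV_+ ,
\]
with constants independent of $V_+$. Fix $V_+$ so large that $\E[B_2]\le-1$. One of the two cases occurs whenever $\Psi_s\ge\Psi_+:=\ln(1+\theta_+)+2V_+$.

\emph{Step 2. Moments of $\theta_n$.}
The variables $B_1,B_2,\zeta$ are independent of $\cG_s$. Their laws do not depend on $s$ and have finite exponential moments near zero. Hence there is $\lambda_1\in(0,1)$ such that $\E[e^{\lambda B_i}]\le1-\lambda/2$ for $0\le\lambda\le\lambda_1$. Let $q\ge1$. We use \eqref{eq:Psi} on $\{\Psi_s<\Psi_+\}$ and decrease $\lambda_1$ if necessary. For $\lambda=q\gamma_s\le\lambda_1$ we obtain
\begin{equation}\label{eq:Psirec}
\E[e^{q\Psi_{s+\ell}}]\le(1-\lambda/2)\,\E[e^{q\Psi_s}]+C\lambda e^{q\Psi_+}.
\end{equation}
By \eqref{eq:onestep}, $V_n\le V_0+C\sum_{j<n}\zeta_j$, and the summands are independent. We may therefore also assume that $\E[e^{4\lambda_1V_n}]\le C^{n+1}$ for all $n$.

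By \eqref{eq:weights} there are $n_1$ and $\beta_0$ such that $q\gamma_n\le\lambda_1$ and $\gamma_n\ell\le1/2$ for $n\ge n_1$ and $\beta\ge\beta_0$. Since $1+\theta_{n+1}\le(1+\theta_n)(1+\iota_n)$, inequality \eqref{eq:onestep} bounds $\theta_0,\dots,\theta_{n_1}$ by a fixed polynomial in Gaussian variables. The Cauchy--Schwarz inequality thus gives $\E[e^{q\Psi_{n_1}}]\le C$. We iterate \eqref{eq:Psirec} and use \eqref{eq:Psi} inside the blocks. This shows that $\sup_n\|1+\theta_n\|_q\le C$.

\emph{Step 3. The other quantities.}
The inequality between the harmonic and the arithmetic mean gives, for $1\le j\le n$,
\[
\prod_{i=n-j}^{n-1}(1-c\omega_i^{-2})\le\exp\Bigl(-\frac{cj^2}{\sum_{i=n-j}^{n-1}\omega_i^2}\Bigr)\le\frac C{j^3}\Bigl(\frac1j\sum_{i=n-j}^{n-1}\omega_i^2\Bigr)^3 .
\]
By Step 2, any prescribed $L^q$ norm of this product is at most $Cj^{-3}$ if $\beta_0$ is close enough to $1$. Iterating \eqref{eq:contract} and using H\"older's inequality therefore bounds any prescribed moment of $V_n$. As $|e_n|^2\le C\omega_nV_n$, the same is true for $Y_n$. In the same way \eqref{eq:deltarec} yields
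\[
\|\delta_n\|_p\le C(n+1)^{-3}+C\textstyle\sum_{j<n}(n-j)^{-3}\gamma_j .
\]
Since $\gamma_j\le(1+n-j)\gamma_n$, the proof is complete.
\end{proof}

\section{Combining the estimates}\label{sec:combine}

The drift of $\theta_n$ vanishes to second order at zero. We compensate for this with a test function that grows exponentially in $1/\theta$. Proposition~\ref{prop:inverse} makes such a function admissible in the abstract recursion.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:inverse} gives \eqref{eq:main-inverse}. We take $\beta_0\ge\rho^{1/2}$ so close to $1$ that \eqref{eq:moments} holds for the finitely many exponents used below.

\emph{Step 1. A linear recursion.}
Let $\lambda=\min\{\theta_*,\lambda_0/48\}$ and $\varphi(\theta^{-1}I)=(\theta-\theta_*)e^{\lambda/\theta}$. We have $h(\theta I)=\mu(\theta)(\theta-\theta_*)I$ with $\mu(\theta)=m^{-1}\tr\cM_{\theta I}(I)$. Differentiating $\varphi$ with respect to $1/\theta$ gives
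\[
\scp{\nabla\varphi(\theta^{-1}I)}{h(\theta I)}=-a(\theta)\varphi(\theta^{-1}I),\qquad a(\theta)=\mu(\theta)(\theta^2-\lambda\theta+\lambda\theta_*).
\]
Here $\theta^2-\lambda\theta+\lambda\theta_*\ge(\theta^2+\lambda\theta_*)/2$ and $\mu(\theta)\ge m^{-1}\tr S^{-2}\ge c(1+\theta)^{-2}$. In the other direction, $\sum_jF^jLRL^\T(F^j)^\T\le P(R)$ implies $\cM_R(R)\le S^{-1}$, and so $\theta^2\mu(\theta)\le1$. Also $\mu$ is bounded on $[0,1]$. Hence there are constants with $0<a_0\le a(\theta)\le a_1$ for all $\theta>0$.

By \eqref{eq:slow} we have $W_n\le CY_n^ke^{3\lambda/\theta_n}$, and $\|e^{3\lambda/\theta_n}\|_{16}\le C$ by Proposition~\ref{prop:inverse}. So \eqref{eq:phirec}, \eqref{eq:moments} and H\"older's inequality give $\|\varphi(J_n)\|_4\le C$, $\|\tilde\varphi_n-\varphi(J_n)\|_4\le C\gamma_n$ and
\begin{equation}\label{eq:linear}
\tilde\varphi_{n+1}=(1-\gamma_na(\theta_n))\tilde\varphi_n+\gamma_n\xi'_{n+1}+\gamma_nr_n' .
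\end{equation}
Here $\E[\xi'_{n+1}|\cG_n]=0$, $\|\xi_{n+1}'\|_4\le C$ and $\|r_n'\|_4\le C(\gamma_n+(n+1)^{-3})$.

\emph{Step 2. The error of the variance estimate.}
After increasing $\beta_0$ there is $n_2$ with $a_1\gamma_n\le1/2$ for $n\ge n_2$. Set
\[
\eta=\min\{1,a_0/2,\tfrac12\ln(1/\rho)\},\qquad\kappa_n=1-\beta+e^{-\eta t_n},\qquad u_n=\|\tilde\varphi_n\|_4^2 .
\]
For real random variables $X,\xi\in L^4$ with $\E[\xi|X]=0$ one has
\[
\E[(X+\xi)^4]\le\E[X^4+8X^2\xi^2+3\xi^4]\le(\|X\|_4^2+4\|\xi\|_4^2)^2 .
\]
We combine this with $(x+y)^2\le x^2/(1-b)+y^2/b$ for $b=a_0\gamma_n$. Then \eqref{eq:linear} and \eqref{eq:weights} give, for $n\ge n_2$,
\[
u_{n+1}\le(1-a_0\gamma_n)u_n+C\gamma_n^2+C\gamma_n\|r_n'\|_4^2\le(1-2\eta\gamma_n)u_n+C\gamma_n\kappa_n .
\]
For $n\le n_2$ we have $u_n\le C\kappa_n$. Since $\kappa_{n+1}\ge(1-\eta\gamma_n)\kappa_n$, induction shows that $u_n\le C\kappa_n$ for all $n$. Therefore
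\begin{equation}\label{eq:L4}
\|\theta_n-\theta_*\|_4^2\le\|\varphi(J_n)\|_4^2\le C\kappa_n .
\end{equation}

\emph{Step 3. The error of the state estimate.}
We compare $P_n$ with $P(R_n)$, $P(R_*)$ and $P_n^*$ in turn. Lemma~\ref{le:riccati} gives
\[
|K_n^*-K_n|\le CY_n^k\bigl(\delta_n+|\theta_n-\theta_*|+\rho^n\bigr).
\]
Hence $\|(K_n^*-K_n)\nu_n\|_2\le C\kappa_n^{1/2}$ by \eqref{eq:moments}, \eqref{eq:L4} and \eqref{eq:weights}. The differences $\Delta_n=\hat x_n^*-\hat x_n$ and $\Delta_n^+=\E[x_n|y_0,\dots,y_n]-\hat x_n^+$ satisfy $\Delta_0=0$ and
\[
\Delta_n^+=(I-K_n^*H)\Delta_n+(K_n^*-K_n)\nu_n,\qquad\Delta_{n+1}=F_n^*\Delta_n+A(K_n^*-K_n)\nu_n .
\]
Lemma~\ref{le:riccati}(iv) and the bound $\kappa_j\le e^{\eta(n-j)}\kappa_n$ now yield $\|\Delta_n^+\|_2\le C\kappa_n^{1/2}$. This proves \eqref{eq:main}.

\emph{Step 4. Almost sure convergence.}
Let $\beta=1$, so that $\gamma_n=1/(N_0+n)$. The series $\sum_n\gamma_n(\xi'_{n+1}+r_n')$ converges almost surely. Let $\tau_n$ be its tail from index $n$ on. By \eqref{eq:linear},
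\[
\tilde\varphi_{n+1}+\tau_{n+1}=(1-\gamma_na(\theta_n))(\tilde\varphi_n+\tau_n)+\gamma_na(\theta_n)\tau_n .
\]
As $\tau_n\to0$ and $\sum_n\gamma_na(\theta_n)=\infty$, we get $\tilde\varphi_n\to0$. Since $\sum_n\|\tilde\varphi_n-\varphi(J_n)\|_2^2<\infty$, also $\varphi(J_n)\to0$ almost surely. Hence $\theta_n\to\theta_*$.
\end{proof}

\section{Criteria and examples for several unknown variances}\label{sec:several}

In this section $A$ is stable, so that $\omega\equiv1$, and $\cS$ is arbitrary. We first turn the abstract recursion into an inequality for time averages. We then apply it to Stein's loss
\[
U(J)=\tr(R_*J)-\ln\det(R_*J)-m\ge0 .
\]
With $R=J^{-1}$ and $X=R-R_*$ we have $\nabla U(J)=-X$, and therefore
\begin{equation}\label{eq:stein}
\scp{\nabla U(J)}{h(R)}=-\scp X{\cM_R(X)}.
\end{equation}

\subsection{Time averages}

For a sequence $(Z_n)$ let $[Z]_p=\limsup_n(n^{-1}\sum_{j<n}|Z_j|^p)^{1/p}$. We use repeatedly that a martingale with $L^2$-bounded increments is almost surely $o(n)$. The same holds for an $L^2$-bounded sequence, by the Borel--Cantelli lemma.

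\begin{lemma}\label{le:averages}
The bounds \eqref{eq:moments} hold for all $p\ge1$ and $\beta\in[1/2,1]$. Now let $\gamma=1-\beta>0$. Then almost surely $[Y]_p\le C$ and $[\delta]_p\le C\gamma$. If $\varphi\ge0$ is $C^2$ and $|\nabla\varphi(J)|+|\nabla^2\varphi(J)|\le C(1+|J^{-1}|)^k$, then almost surely
\begin{equation}\label{eq:average}
\liminf_{n\to\infty}\frac1n\sum_{j<n}\scp{\nabla\varphi(J_j)}{h(R_j)}\ge-C\gamma .
\end{equation}
The constants in the almost sure bounds do not depend on the initial values.
\end{lemma}

\begin{proof}
The matrix $R_nS_n^{-1}=I-HP_nH^\T S_n^{-1}$ is bounded. So \eqref{eq:contract}, \eqref{eq:matching} and \eqref{eq:deltarec} give
\begin{gather*}
V_{n+1}^{1/2}\le(1-c)V_n^{1/2}+C\zeta_n^{1/2},\qquad|R_{n+1}|\le(1-\gamma_n)|R_n|+C\gamma_n(1+|\nu_n|^2),\\
\delta_{n+1}\le(1-c)\delta_n+C\gamma_nY_n^k .
\end{gather*}
Minkowski's inequality, applied in this order, proves \eqref{eq:moments}.

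If nonnegative sequences satisfy $Z_{n+1}\le(1-b_n)Z_n+b_nZ_n'$ with $b_n\in(0,1]$ and $b_n\to b>0$, then $[Z]_p\le[Z']_p$. To see this, take $p$-th powers, use convexity and sum over $n$. Since $\gamma_n\to\gamma$, the strong law of large numbers for $(\zeta_n)$ now gives the bounds on $[Y]_p$ and $[\delta]_p$. For large $n$ we have $Q\le P_n\le2\sum_jA^jQ(A^j)^\T$, so the constants do not depend on the initial values.

On the segment $[J_n,J_{n+1}]$ one has $J^{-1}\le R_n+R_{n+1}$. Hence $W_n\le CY_n^k$ and $[r^\varphi]_1\le C\gamma$. Summing \eqref{eq:phirec} and using $\tilde\varphi_n\ge-o(n)$ proves \eqref{eq:average}.
\end{proof}

\subsection{The positivity criterion}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By \eqref{eq:coercive}, the right-hand side of \eqref{eq:stein} is at most $-c\min\{1,|X|^2\}$. For $\beta<1$ the claim follows from \eqref{eq:average} with $\varphi=U$.

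Let $\beta=1$ and take $\varphi=U$ in \eqref{eq:phirec}. By \eqref{eq:moments}, the martingale terms and the remainders form almost surely convergent series, and $\tilde\varphi_n-U(J_n)\to0$ almost surely. As $U\ge0$, it follows that $U(J_n)$ converges and that $\sum_n\gamma_n\min\{1,|R_n-R_*|^2\}<\infty$. So a subsequence of $(R_n)$ tends to $R_*$, and the limit of $U(J_n)$ is zero. This implies $R_n\to R_*$.

Finally let $A=aI$. Then $HL=a(I-RS^{-1})$ and $HF=aRS^{-1}H$. With $E=S^{-1/2}RS^{-1/2}$ we obtain
\[
B_j:=S^{-1}HF^jL=a^{j+1}S^{-1/2}E^j(I-E)S^{-1/2}.
\]
Since $0\le E\le I$, each $B_j$ is symmetric and semidefinite, so $\tr(XB_jXB_j)\ge0$. Hence $\scp X{\cM_R(X)}\ge\tr(XS^{-1}XS^{-1})\ge\|S\|^{-2}|X|^2$, which gives \eqref{eq:coercive}.
\end{proof}

\subsection{The example with two sensors}

We show that the difference of the two diagonal entries of $J_n$ grows linearly. Away from zero the drift pushes this difference outward, and near zero the noise does.

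\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Write $\gamma=1-\beta$, $\Lambda=\diag(1,-1)\in\cS$, $X=R-R_*$ and $z=R_{22}-R_{11}$. Then
\[
\scp\Lambda{R^{-1}}=\frac z{\det R},\qquad R=\bar R-\frac z2\Lambda,\qquad\text{where }\bar R=\tfrac12(R+\Pi R\Pi).
\]

\emph{Step 1. The drift for small $R$.}
Direct substitution shows that at $R=0$ one has
\[
P=\begin{pmatrix}2I&0\\0&I\end{pmatrix},\qquad S=2I,\qquad L=\begin{pmatrix}\frac43\Pi\\-\frac12I\end{pmatrix},\qquad F=\begin{pmatrix}0&I\\0&0\end{pmatrix}.
\]
Hence $\cM_0(X)=\frac5{16}X+\frac49\Pi X\Pi$. In particular,
\[
\cM_0(\Lambda)=-\tfrac{19}{144}\Lambda,\qquad\scp X{\cM_0(X)}=\tfrac{109}{144}|X|^2-\tfrac49z^2 .
\]
The model is invariant under the exchange of the two sensors. So $\cM_{\bar R}(\bar R-R_*)$ commutes with $\Pi$ and is orthogonal to $\Lambda$. It follows that
\[
b(R):=\scp\Lambda{h(R)}=-\tfrac z2\scp\Lambda{\cM_R(\Lambda)}+\scp\Lambda{(\cM_R-\cM_{\bar R})(\bar R-R_*)}.
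\]
Since $\cM_R$ is tame, there is $\varrho\in(0,1)$ such that for $\tr R\le\varrho$ and $\theta_*\le\varrho$ one has
\begin{equation}\label{eq:small}
b(R)=\alpha(R)z\quad\text{with }\tfrac1{10}\le\alpha(R)\le1,\qquad\scp X{\cM_R(X)}\ge\tfrac12|X|^2-\tfrac12z^2 .
\end{equation}

\emph{Step 2. Large values of $R_n$ are rare.}
Let $r=\|R\|$ and let $u$ be a corresponding unit eigenvector. Since $\cM_R(R)\ge S^{-1}RS^{-1}$ and $u^\T S^{-1}u\ge1/(u^\T Su)$, we have
\[
\scp{R^2}{\cM_R(R)}\ge r^3(u^\T S^{-1}u)^2\ge r^3(r+C)^{-2}.
\]
As $RS^{-1}$ and $L$ are bounded, we also have $\scp{R^2}{\cM_R(I)}\le C$. These constants do not depend on $\theta_*$. So for every sufficiently small $\theta_*$, which we now fix, one has $\scp{R^2}{h(R)}\ge c$ whenever $\tr R\ge\varrho/2$.

Choose $f\in C^2$ with $f=0$ on $[0,\varrho/2]$, $f'\ge0$, and $f'=1$ on $[\varrho,\infty)$. The function $\varphi(J)=f(\tr J^{-1})$ has gradient $-f'(\tr R)R^2$. Thus \eqref{eq:average} shows that the set $\{n:\tr R_n>\varrho\}$ has upper density at most $C\gamma$. H\"older's inequality then gives the first of the almost sure bounds
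\begin{equation}\label{eq:rare}
\limsup_{n\to\infty}\frac1n\sum_{j<n}\ind_{\{\tr R_j>\varrho\}}Y_j^k\le C\gamma^{3/4},\qquad
\limsup_{n\to\infty}\frac1n\sum_{j<n}\scp{X_j}{\cM_{R_j}(X_j)}\le C\gamma .
\end{equation}
The second is \eqref{eq:average} for $\varphi=U$.

\emph{Step 3. The noise does not degenerate.}
Condition on $\cG_n$ and $v_n$. By \eqref{eq:xi} and \eqref{eq:error}, the variable $\scp\Lambda{\Xi_n}$ is then a quadratic polynomial in the standard Gaussian vector $w_{n+1}$. Its quadratic part is given by a symmetric matrix $B$ with
\[
B-F^\T BF=H^\T S^{-1}\Lambda S^{-1}H,
\]
where $F$ and $S$ are taken at $R_n$. Its variance is at least $2|B|^2$. For $\tr R_n\le\varrho$ the right-hand side of the display has norm at least $c$, and $F$ is bounded. Hence there is $c_2>0$ with
\begin{equation}\label{eq:variance}
\E[\scp\Lambda{\xi_{n+1}}^2|\cG_n]\ge2c_2\ind_{\{\tr R_n\le\varrho\}}.
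\end{equation}

\emph{Step 4. Linear growth.}
Let $Z_n=\scp\Lambda{\tilde J_n}$ and $\psi(Z)=(Z^2+\gamma)^{1/2}$. Then $|\psi'|\le1$, $\psi''=\gamma\psi^{-3}\le\gamma^{-1/2}$ and $|\psi'''|\le3/\gamma$. We consider only $n$ so large that $\gamma\le\gamma_n\le2\gamma$. Put $\sigma_n=b(R_n)+\scp\Lambda{\xi_{n+1}}$. Taylor's formula and \eqref{eq:Jrec} give
\[
\psi(Z_{n+1})-\psi(Z_n)\ge\gamma_n\Bigl[\psi'(Z_n)\sigma_n+\frac\gamma2\psi''(Z_n)\sigma_n^2-C(\gamma+\delta_n)Y_n^k\Bigr].
\]
We sum over $n$. Replacing $\sigma_n$ and $\sigma_n^2$ by their conditional expectations changes the sum by $o(n)$. By \eqref{eq:variance}, Lemma~\ref{le:averages} and the second bound in \eqref{eq:rare} we obtain almost surely
\begin{equation}\label{eq:growth}
\liminf_{n\to\infty}\frac{\psi(Z_n)}{\gamma n}\ge\liminf_{n\to\infty}\frac1n\sum_{j<n}\Theta_j-C\gamma,
\end{equation}
where
\[
\Theta_n=\psi'(Z_n)b(R_n)+c_2\gamma\psi''(Z_n)\ind_{\{\tr R_n\le\varrho\}}+\tfrac1{20}\scp{X_n}{\cM_{R_n}(X_n)}.
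\]
We claim that
\begin{equation}\label{eq:Theta}
\Theta_n\ge c\gamma^{1/2}-C\gamma Y_n^k\qquad\text{if }\tr R_n\le\varrho .
\end{equation}
In this region $\det R_n\le1$, $|z_n|\le1$ and $|z_n-Z_n\det R_n|\le C\gamma Y_n^k$. We use \eqref{eq:small} in two cases.
\begin{itemize}
\item Let $|Z_n|\le\gamma^{1/2}$. Then $\gamma\psi''(Z_n)\ge\gamma^{1/2}/3$ and $z_n^2\le C\gamma Y_n^k$. Since $Z\psi'(Z)\ge0$, also $\psi'(Z_n)b(R_n)\ge-C\gamma Y_n^k$. This gives \eqref{eq:Theta}.
\item Let $|Z_n|>\gamma^{1/2}$. Then $|\psi'(Z_n)|\ge1/2$, so $\psi'(Z_n)b(R_n)\ge|z_n|/20-C\gamma Y_n^k$. Hence
\[
\Theta_n\ge\tfrac1{40}\bigl(|z_n|+|X_n|^2\bigr)-C\gamma Y_n^k .
\]
If $|X_n|\ge\theta_*/2$, this gives \eqref{eq:Theta}. Otherwise $\det R_n\ge\theta_*^2/4$, so $|z_n|\ge c\gamma^{1/2}-C\gamma Y_n^k$, and \eqref{eq:Theta} follows again.
\end{itemize}
For $\tr R_n>\varrho$ we use $\Theta_n\ge-CY_n^k$ and the first bound in \eqref{eq:rare}. Altogether the right-hand side of \eqref{eq:growth} is at least $c\gamma^{1/2}-C\gamma^{3/4}$. This is positive if $\beta_0$ is close enough to $1$. Finally,
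\[
\psi(Z_n)\le|\scp\Lambda{J_n}|+o(n)\le\lambda_{\min}(R_n)^{-1}+o(n)
\]
almost surely, and the theorem follows.
\end{proof}

\end{document}
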